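# Sharp generalization error bound of graph embedding in metric space

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph embedding learns representations of $n$ vertices in a metric space from $S$ noisy labelled pairs. Suzuki et al. (2023) proved a fast generalization error bound for this problem. Under uniform sampling, however, their bound needs $S$ of order $n^2$. We prove a bound that is a sum of $n$ terms, one for each vertex. It holds for every representation space and sampling distribution, and recovers the earlier rates in that generality. In Euclidean and hyperbolic space it does not depend on the radius, and we prove matching lower bounds. In particular, for the squared loss and $S\ge n$, the minimax excess risk in $d$-dimensional hyperbolic space is
$$\frac{nd}{S}\log\Big(1+\frac{\min\{n,\sqrt{S/n}\}}{d}\Big)$$
up to universal constants. We also determine the Euclidean minimax risk, which is never of smaller order and can be $\sqrt d$ times larger. For each individual sampling distribution, our upper and lower bounds agree within a factor $O(\log d)$.

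## 1. Introduction

Graph embedding places entities in a metric space so that related entities are close and unrelated ones are far apart. Hyperbolic space is attractive for this purpose because it represents trees accurately in low dimension (Sarkar, 2011; Nickel & Kiela, 2017). To choose a space, one also needs to know how much data it takes to learn an embedding in it.

The first bounds for hyperbolic graph embedding were exponential in the radius (Suzuki et al., 2021). Suzuki et al. (2023) made the dependence polynomial and obtained rates as fast as $n^2/S$. Two questions remain.

- Their analysis treats the $\binom n2$ distances as separate parameters, subject to one norm constraint. They point out that this may be wasteful. How much is gained by using the fact that the distances come from only $n$ points?
- They give no matching lower bound. Is hyperbolic embedding in fact harder to learn than Euclidean embedding?

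We answer both questions. Our contributions are as follows.

- We bound the excess risk by a sum of vertex-wise effective dimensions (Theorem 1). The bound needs neither compactness nor a Bayes decision function in the model.
- We evaluate its two geometric parameters for Euclidean, spherical, hyperbolic and negative-type spaces (Lemma 1). No radius appears.
- We determine the minimax excess squared risk in Euclidean and hyperbolic space up to universal constants, simultaneously in the number of vertices, dimension, data size and threshold (Theorem 2).

Section 2 fixes the setting and Section 3 states the main bound. Section 4 gives examples and lower bounds. Section 5 states the underlying complexity estimate, Section 6 compares it with earlier work, and Section 7 discusses the proof and its limits. The proofs are in the appendices.

## 2. Preliminaries

**Notation.** We write $a\wedge b$ and $a\vee b$ for the minimum and maximum, $a_+=a\vee0$, and $[t]_B=(-B)\vee(t\wedge B)$. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\asymp$ means equality up to such constants. Hyperbolic space $\mathbb H^d$ has curvature $-1$. For $D>0$ put
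$$\Phi_D(t)=D\log(1+t/D).$$
This function increases in $D$ and $t$ and is concave in $t$. It satisfies $\Phi_D(t)\le t$, and $\Phi_D(t)\ge t\log2$ for $t\le D$.

### 2.1 Representation space and hypothesis functions

Let $\mathcal V$ be a set of $n\ge2$ vertices and $\mathcal X$ the set of its unordered pairs. A *representation space* is a set $\mathcal W$ with a symmetric real function $\Delta$, usually a metric. Fix a continuous nondecreasing function $g$ and a threshold $\theta$. A map $w:\mathcal V\to\mathcal W$ defines the clipped hypothesis
$$f_w(\{u,v\})=F(\Delta(w_u,w_v)),\qquad F(t)=[g(t)-g(\theta)]_1 .$$
Let $\mathcal F$ be the set of all $f_w$. This is the model of Suzuki et al. (2023), rescaled so that the clipping level is $1$.

### 2.2 Data distribution and risks

The data $(x_i,y_i)_{i\le S}$ are i.i.d. in $\mathcal X\times\{\pm1\}$. Let $\mu$ be the law of $x_i$, and write $\mu_{uv}=\mu(\{u,v\})$ and $\mu_u=\sum_v\mu_{uv}$. Thus $\sum_u\mu_u=2$. For a loss $\ell(x,y,t)$, the expected and empirical risks are
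$$\mathcal R(f)=\mathbb E\,\ell(x,y,f(x)),\qquad \hat{\mathcal R}(f)=\frac1S\sum_i\ell(x_i,y_i,f(x_i)).$$
An *$\epsilon$-approximate clipped empirical risk minimizer* ($\epsilon$-CERM) is any $\hat f\in\mathcal F$ with $\hat{\mathcal R}(\hat f)\le\inf_{\mathcal F}\hat{\mathcal R}+\epsilon$.

### 2.3 Two parameters of the model

The *pseudo-dimension* of a function class is the largest $m$ for which there are points $x_i$ and levels $c_i$ such that $(\mathbf 1[f(x_i)>c_i])_{i\le m}$ takes all $2^m$ values.

**Definition 1.** Let $D$ be a positive integer and $\Gamma>0$.

- A class of functions on $\mathcal X$ has *vertex dimension* $D$ if, for every $U\subset\mathcal V$, its restriction to the pairs inside $U$ has pseudo-dimension at most $D|U|$.
- The class $\mathcal F$ has *steepness* $\Gamma$ if $\mathcal F\subset\{\psi\circ q:q\in\operatorname{conv}\mathcal G\}$, where $\mathcal G$ is a $[-1,1]$-valued class of some vertex dimension $D_0$ and $\psi:\mathbb R\to\mathbb R$ is $(\Gamma/\sqrt{D_0})$-Lipschitz.

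Both parameters are upper bounds, and neither needs to be minimal.

## 3. Fast rate in terms of vertex-wise effective dimensions

**Assumption 1.**

- (C1) $\mathcal F$ has vertex dimension $D$ and steepness $\Gamma$.
- (C2) $\ell(x,y,\cdot)$ is $L$-Lipschitz on $[-1,1]$, with $L>0$.
- (C3) There are $f^*:\mathcal X\to[-1,1]$, $V>0$ and $\beta\in[0,1]$ such that every $f\in\mathcal F$ satisfies
$$\mathcal E(f):=\mathcal R(f)-\mathcal R(f^*)\ge0,\qquad \|f-f^*\|_{L_2(\mu)}^2\le V\mathcal E(f)^\beta .$$

**Remark 1.** Condition (C1) always holds with $D=n$ and $\Gamma=\sqrt n$ (Lemma 1). In (C3), $f^*$ may be a Bayes decision function outside the model. It may also be a risk minimizer in the closure of $\mathcal F$, in which case (C3) always holds with $\beta=0$ and $V=4$. We use $0^0=1$.

Let $\tau_u(m)$ be the total probability of the pairs containing $u$, after the $m$ most likely of them are deleted. For $\lambda>0$ define
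$$\kappa_u(\lambda)=\min_{0\le m<n}\Big\{m+\big(S\tau_u(m)\wedge\lambda\Gamma\sqrt{S\tau_u(m)}\big)\Big\},\qquad N(\lambda)=\sum_{u\in\mathcal V}\Phi_D(\kappa_u(\lambda)).\tag{1}$$

**Theorem 1.** There is a universal constant $C_0\ge1$ such that the following holds under Assumption 1, for every $\delta\in(0,1)$.

(i) Suppose that $r>0$ and $\lambda\in(0,1]$ satisfy
$$r\ge C_0L\Big(\frac{N(\lambda)+\log(2/\delta)}{\lambda S}+\lambda Vr^\beta\Big).\tag{2}$$
Then, with probability at least $1-\delta$, every $\epsilon$-CERM satisfies
$$\mathcal E(\hat f)\le 3\inf_{f\in\mathcal F}\mathcal E(f)+2\epsilon+r.\tag{3}$$

(ii) For every $\mu$, the same conclusion holds with
$$r=A\left[\frac{nD}{S}\log\Big(1+\frac{n\wedge(S/n)^{\beta/2}}{D}\Big)+\frac{\log(2/\delta)}{S}\right]^{1/(2-\beta)},$$
where $A$ depends only on $L$, $V$ and $\Gamma$.

**Remark 2.**

(a) For $\beta=1$, take $\lambda=1\wedge(2C_0LV)^{-1}$. This gives $r=C(L+L^2V)(N(\lambda)+\log(2/\delta))/S$.

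(b) The bound adapts to the sampling distribution, which the learner need not know. For example, suppose that the $j$-th largest $\mu_u$ is $O(j^{-a})$ with $a>1$. Then $N(\lambda)\le\sum_u\Phi_D(S\mu_u)=O(D^{1-1/a}S^{1/a})$, uniformly in $n$.

(c) Suzuki et al. (2023) also allow the clipped empirical risk of $\hat f$ to be compared with an unclipped one. Inequality (7) in Appendix A covers this case. One adds to $\epsilon$ the difference between the unclipped and clipped empirical risks of the comparator.

## 4. Examples

### 4.1 Representation space, $D$ and $\Gamma$

A metric is of *negative type* if its square root embeds isometrically in Hilbert space. Examples include Euclidean spaces, spheres, trees and $\ell_1$.

**Lemma 1.** Let $b=\sup_{f\in\mathcal F}\|f\|_\infty\in(0,1]$.

(a) In any space one can take $D=n$. For any valid $D$ one can take $\Gamma=b\sqrt D$.

(b) If $\mathcal W$ is a subset of $\mathbb R^d$, $\mathbb S^d$ or $\mathbb H^d$, one can take $D=Cd$.

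Suppose further that $F$ is $G$-Lipschitz on $[0,\infty)$ and constant on each of $[0,t_-]$ and $[t_+,\infty)$, where $0\le t_-<t_+$.

(c) If $\Delta$ is of negative type, one can take $\Gamma=CGt_+$.

(d) If $\mathcal W\subset\mathbb H^d$, one can take $\Gamma=CG(1+t_+-t_-)$.

For $g(t)=t$ and $\theta\ge0$, the steepness of hyperbolic embedding is therefore a universal constant, whatever the dimension, radius and threshold.

### 4.2 Loss functions and $\beta$

**Hinge loss.** On $[-1,1]$ this loss equals $1-yt$. Suppose that $|\mathbb E[y|x]|\ge\xi>0$, and let $f^*=\operatorname{sign}\mathbb E[y|x]$. Then $\mathcal E(f)\ge\xi\|f-f^*\|_{L_1(\mu)}$, so we can take $L=1$, $\beta=1$ and $V=2/\xi$.

If $f^*$ is $-1$ exactly on the edges of a tree, it is realizable in $\mathbb H^2$ for a suitable threshold and radius (Sarkar, 2011; Suzuki et al., 2023). Remark 2(a) then bounds the excess risk of a $0$-CERM by
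$$C\,\frac{n\log n+\log(2/\delta)}{\xi S}.$$
Under uniform sampling, the earlier fast bound has $n^2$ in place of $n\log n$.

**A loss for each exponent.** For $\beta\in(0,1]$ let $p=2/\beta$. Let $\Omega$ be the even function on $[-1,1]$ with $\Omega(0)=0$ and $\Omega''(t)=\frac12(1-|t|)^{p-2}$. Define the margin-based loss
$$\ell_\beta(y,t)=1-yt+\Omega(yt).$$
For $\beta=1$ this is the squared loss $(1-yt/2)^2$.

Given $f^*\in\mathcal F$, generate labels with $\mathbb E[y|x]=\Omega'(f^*(x))$. Then $f^*$ is a Bayes decision function, and (C2) and (C3) hold with $L=3/2$, $V=18$ and exponent $\beta$ (Appendix D.1). The minimax excess risk is
$$\mathfrak M_\beta(\mu)=\inf_{\hat f}\sup_{f^*\in\mathcal F}\mathbb E\,\mathcal E(\hat f).$$
The infimum runs over all estimators with values in $[-1,1]^{\mathcal X}$. They may know $\mu$ and need not output an embedding.

### 4.3 Sharp comparison: Euclidean vs hyperbolic

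**Theorem 2.** Let $d\ge2$, $\theta\ge2$ and $g(t)=t$. Let $\mathcal W$ be a subset of $\mathbb H^d$ or $\mathbb R^d$ containing a closed ball of radius $2\theta$. Put
$$\gamma=1\ \text{ for }\mathbb H^d,\qquad \gamma=\theta\wedge\sqrt d\ \text{ for }\mathbb R^d .$$
Define $\kappa_u^\star$ and $N^\star$ by (1), with $\gamma$ in place of $\lambda\Gamma$ and $d$ in place of $D$.

(i) For every sampling distribution $\mu$,
$$\frac{c}{\log d}\cdot\frac{N^\star}{S}\le\mathfrak M_1(\mu)\le C\,\frac{N^\star}{S}.$$

(ii) For all $n\ge2$ and $S\ge1$,
$$\sup_\mu\mathfrak M_1(\mu)\asymp\mathfrak M_1(\mathrm{unif})\asymp\frac{nd}{S}\log\Big(1+\frac{n\wedge(S/n)\wedge\gamma\sqrt{S/n}}{d}\Big).$$

(iii) For $\beta\in(0,1]$ and $S\ge n$, with $c_\beta>0$ depending only on $\beta$,
$$\mathfrak M_\beta(\mathrm{unif})\ge c_\beta\Big[\frac nS\big(d\wedge n\wedge(S/n)^{\beta/2}\big)\Big]^{1/(2-\beta)}.$$

Every $(1/S)$-CERM attains the upper bounds in (i) and (ii).

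**Remark 3.**

(a) For $d\le n$, the hyperbolic rate in (ii) passes through three regimes.

| Data size | Minimax excess risk |
|---|---|
| $n\le S\le nd^2$ | $\sqrt{n/S}$ |
| $nd^2\le S\le n^3$ | $(nd/S)\log(2S/(nd^2))$ |
| $S\ge n^3$ | $(nd/S)\log(2n/d)$ |

(b) At equal dimension and threshold, the worst-case hyperbolic risk is at most a constant times the Euclidean one. If $n\ge d$, $\theta\ge\sqrt d$ and $S=nd$, the Euclidean risk is of order $1$ and the hyperbolic risk is of order $d^{-1/2}$.

(c) In hyperbolic space, (iii) matches Theorem 1(ii) up to its logarithm for every $\beta\in(0,1]$. They match up to constants depending on $\beta$ when $d\ge n\wedge(S/n)^{\beta/2}$.

## 5. Core evaluation: local Rademacher complexity

Let $\sigma_i$ be independent uniform signs, independent of the data. For a nonempty class $\mathcal H$, put $\mathfrak R(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}\frac1S\sum_i\sigma_ih(x_i)$.

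**Theorem 3.** Assume (C1) and fix any $f^*:\mathcal X\to[-1,1]$. Suppose that
$$\mathcal H_\rho=\{f-f^*:f\in\mathcal F,\ \|f-f^*\|_{L_2(\mu)}\le\rho\}$$
is nonempty. Then, for every $\lambda\in(0,1]$,
$$\mathfrak R(\mathcal H_\rho)\le\lambda\rho^2+\frac{CN(\lambda)}{\lambda S}.$$

## 6. Related work and comparison

**The bound of Suzuki et al. (2023).** Let $\Lambda^2$ be the largest sum of squares, over all pairs, of an unclipped hypothesis. Let $\tau(m)$ be the probability left after deleting the $m$ most likely pairs. Up to constants and confidence terms, their fast rate is the smallest, over $m$, of the positive solutions of
$$r=L\sqrt{\frac{Vr^\beta m+\Lambda^2\tau(m)}{S}}.\tag{4}$$

Placing the vertices in two nearly equal clusters shows that $\Lambda^2\ge\lfloor n^2/4\rfloor b^2$ in every space. (Their lemma for Euclidean balls states that $\Lambda^2$ is linear in $n$. Its proof omits a factor $n$ when bounding $\sum_u|w_u|^2$.) Hence, for uniform $\mu$ and fixed $b,L,V$, equation (4) gives a small error only when $S$ is at least of order $n^2$.

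Theorem 1 recovers (4) in every space. Using the $m$ most likely pairs in (1) and applying Cauchy–Schwarz gives
$$N(\lambda)\le2m+\lambda\Gamma\sqrt{2nS\tau(m)}.$$
By Lemma 1(a) we may take $\Gamma\sqrt n=bn\le3\Lambda$. Put $m'=m+\log(2/\delta)$ and optimize $\lambda$. Then (2) holds as soon as
$$r\ge CL\Big(\sqrt{\frac{Vr^\beta m'+\Lambda^2\tau(m)}{S}}+\frac{m'}S\Big).$$
In the nontrivial range $r\le2L$, the last term changes the solution by at most a factor depending on $L$ and $V$.

**Learning distances from comparisons.** Alon et al. (2024) proved that Euclidean triplet classifiers have VC dimension $\Theta(nd\wedge n^2)$. Arvanitakis et al. (2026) proved the dimension-free bound $O(n/\alpha^2)$ under a relative margin $\alpha$, with a matching lower bound in high dimension. These results are the counterparts of our parameters $D$ and $\Gamma$, and Lemma 1 uses their arguments.

For the squared loss and constant $\Gamma$, using the two parameters separately gives the standard rates $(nd/S)\log(S/(nd))$ and $\sqrt{n/S}$. Their minimum ignores $\mu$, and it is not sharp even in the worst case. For large $d$, $n\ge d\log d$ and $S\asymp nd^2\log^2d$, it has order $(nd/S)\log d$, whereas the true rate is $(nd/S)\log\log d$. It also fails to decay like $1/S$ for fixed $n$ and $d$.

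**Other related results.** Alon & Klartag (2017) found a similar logarithmic interpolation for the number of bits needed to store all distances between points of a Euclidean unit ball. Cai & Zhou (2013) obtained square-root minimax rates for one-bit matrix completion under a max-norm constraint. Li et al. (2023) proved consistency rates for hyperbolic latent space models with bounded parameters. Rawal & Vishwanath (2026) obtained minimax rates for hierarchical prediction on top of a given hyperbolic representation, whereas here the representation is learned.

## 7. Discussion on proof and future work

The upper bound uses the offset Rademacher complexity of Liang et al. (2015), which is subadditive over sets of pairs. We group the vertices by effective dimension and charge each pair to its simpler endpoint. The charges then form a geometric series at each vertex. Within a group, we build a coarse $L_4$ net from the steepness and refine it using the pseudo-dimension. Working in $L_4$ allows a truncation that avoids an extra factor $\log D$.

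The coarse net comes from Maurey's sampling argument (Pisier, 1981), applied scale by scale as in Carl et al. (1999). The half-space model was used for hyperbolic dimension reduction by Benjamini & Makarychev (2009) and for hashing by Deng et al. (2026). The lower bound combines the methods of Assouad and Fano.

Several questions remain open. We have not closed the factor $\log d$ in Theorem 2(i), nor the logarithmic gap for $\beta<1$. The lower bounds concern the losses $\ell_\beta$, so faster rates may hold for other particular losses, including the hinge loss. We have not optimized the constants or addressed the cost of computing a CERM.

---

# Supplementary Materials

## A. Proof of Theorem 1

We first list the standard facts used in the appendices. Covering numbers $\mathcal N$ allow centres outside the covered set.

- **(F1)** (Warren, 1968.) For $m\ge k$, any $m$ polynomials of degree at most two in $k$ real variables have at most $(Cm/k)^k$ sign patterns.
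- **(F2)** (Haussler, 1995.) A class bounded by $B$, with pseudo-dimension at most $P$, where $P\ge1$, satisfies $\log\mathcal N(\varepsilon)\le CP\log(e+B/\varepsilon)$ in $L_1(\nu)$ for every probability measure $\nu$. The same bound follows in $L_2$ and $L_4$, since differences satisfy $\|h\|_4^4\le(2B)^3\|h\|_1$. Applying a continuous nondecreasing map to each coordinate does not increase the pseudo-dimension.
- **(F3)** (Dudley's inequality; Vershynin, 2018, Section 8.1.) Let $B_\rho$ be the Euclidean ball of radius $\rho$ about $0$, and let $0\in T\subset B_\rho$. With probability at least $1-2e^{-z^2}$,
$$\sup_{t\in T}\langle\sigma,t\rangle\le C\int_0^\rho\sqrt{\log\mathcal N(T,\varepsilon)}\,d\varepsilon+C\rho z.$$
- **(F4)** (Symmetrization and contraction; see Ledoux & Talagrand, 1991.) The expected one-sided supremum of a centred empirical mean is at most twice the Rademacher complexity. Coordinatewise $L$-Lipschitz maps multiply that complexity by at most $L$.
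- **(F5)** (Bousquet, 2002.) Let $Z$ be the supremum of the empirical means of a separable class of centred functions, bounded by $B$ and with variances at most $v^2$. With probability at least $1-e^{-z}$, we have $Z\le2\mathbb EZ+v\sqrt{2z/S}+2Bz/S$.

We now deduce Theorem 1 from Theorem 3, which is proved in Appendix B.

*Proof of (i).* Put $\hat{\mathcal E}(f)=\hat{\mathcal R}(f)-\hat{\mathcal R}(f^*)$. For integers $j\ge0$, let $Z_j^\pm$ be the supremum of $\pm(\mathcal E-\hat{\mathcal E})$ over $\{f\in\mathcal F:\mathcal E(f)\le2^jr\}$, omitting empty sets. By (C3), each such $f$ has $f-f^*\in\mathcal H_{\rho_j}$, where $\rho_j^2=2^jVr^\beta$.

Apply (F4) and (F5) with $z_j=\log(2^{j+2}/\delta)\le2^{j+1}\log(2/\delta)$. With probability at least $1-\delta$, for all $j$ and both signs,
$$Z_j^\pm\le4L\,\mathfrak R(\mathcal H_{\rho_j})+L\rho_j\sqrt{\frac{2z_j}S}+\frac{8Lz_j}{S}\le CL\Big(\lambda\rho_j^2+\frac{N(\lambda)+z_j}{\lambda S}\Big)\le\frac{2^jr}{4}.\tag{5}$$
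The second step uses Theorem 3, the AM–GM inequality and $\lambda\le1$. The third uses (2) with $C_0$ large enough.

For each $f$, take the least $j$ with $\mathcal E(f)\le 2^jr$. Then (5) gives
$$|\mathcal E(f)-\hat{\mathcal E}(f)|\le\tfrac12\mathcal E(f)+\tfrac r4.\tag{6}$$
Applying (6) twice yields, for all $\hat f,f\in\mathcal F$,
$$\mathcal E(\hat f)\le3\mathcal E(f)+2\big(\hat{\mathcal R}(\hat f)-\hat{\mathcal R}(f)\big)+r.\tag{7}$$
This implies (3).

*Proof of (ii).* Write the stated rate as $Ar_0$. Since $\mathcal E\le2L$, we may assume $r_0\le1$. Put
$$\kappa=n\wedge(S/n)^{\beta/2},\qquad q=Sr_0^{2-\beta}/n\ge\Phi_D(\kappa),\qquad \lambda=ar_0^{1-\beta},$$
where $a=1\wedge(2C_0LV)^{-1}$. Then
$$\lambda\sqrt{S/n}\le q^{\frac{1-\beta}{2-\beta}}\big((S/n)^{\beta/2}\big)^{\frac1{2-\beta}}\le q\vee(S/n)^{\beta/2}.$$
We have $\kappa_u(\lambda)\le n\wedge\lambda\Gamma\sqrt{S\mu_u}$ and $\sum_u\mu_u=2$. Concavity therefore gives
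$$N(\lambda)\le n\Phi_D\big(n\wedge\lambda\Gamma\sqrt{2S/n}\big)\le(1+2\Gamma)\,n\Phi_D(q\vee\kappa)\le(1+2\Gamma)nq.$$
Also $\log(2/\delta)\le nq$. For $r=Ar_0$ with $A\ge1$, the right side of (2) is thus at most $C_0L(2+2\Gamma)r_0/a+r/2$. So (2) holds when $A$ is large enough in terms of $L,V,\Gamma$. ∎

## B. Proof of Theorem 3

For a bounded nonempty $T\subset\mathbb R^I$, define the offset complexity
$$\omega(T)=\mathbb E_\sigma\sup_{t\in T}\big(\langle\sigma,t\rangle-|t|^2\big).$$

**Lemma 2.** Let $P,A\ge1$. Suppose that $\log\mathcal N(T\cap B_\rho,\varepsilon)\le CP\log(eA\rho/\varepsilon)$ whenever $\rho\ge\sqrt P$ and $0<\varepsilon\le\rho$. Then $\omega(T)\le CP\log(eA)$.

*Proof.* Put $H=P\log(eA)$ and $\rho_j=2^j\sqrt H$. Let $Z_j$ be the supremum of $\langle\sigma,t\rangle$ over $(T\cap B_{\rho_j})\cup\{0\}$. By (F3), $\mathbb EZ_j^4\le C\rho_j^4H^2$. Split $T$ into the shells between consecutive radii, and use $(z-a)_+\le z^4/a^3$ for $a>0$. This gives
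$$\omega(T)\le\mathbb EZ_0+\sum_{j\ge1}\mathbb E(Z_j-\rho_j^2/4)_+\le CH+C\sum_{j\ge1}\frac{H^2}{\rho_j^2}\le CH.\qquad∎$$

**Lemma 3.** Let $\nu$ be a probability measure on the pairs inside a set of $k$ vertices. Put $P=Dk$ and $\eta=\Gamma/\sqrt D$. Then, for all $\varepsilon>0$,
$$\log\mathcal N(\mathcal F,L_2(\nu),\varepsilon)\le CP\log(e+\eta/\varepsilon).$$

*Proof. Step 1: a coarse $L_4$ net.* Let $\mathcal G,D_0,\psi$ be as in Definition 1. For $j\ge1$, fact (F2) gives maps $\pi_j$ on $\mathcal G$, with at most $e^{CD_0kj}$ values, such that $\|\phi-\pi_j\phi\|_4\le2^{-j}$. Put $\pi_0=0$, which satisfies the same error bound.

Fix an integer $J\ge0$. Write $q\in\operatorname{conv}\mathcal G$ as $\mathbb E\phi$ for a random $\phi\in\mathcal G$, and put $Y_j=\pi_j\phi-\pi_{j-1}\phi$. Then
$$\Big\|q-\sum_{j=1}^J\mathbb EY_j\Big\|_4\le2^{-J},\qquad\|Y_j\|_4\le3\cdot2^{-j}.$$
Each $Y_j$ takes values in a set of size $e^{CD_0kj}$ that does not depend on $q$.

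Expanding the fourth power shows that the average $\bar Y_j$ of $m$ independent copies satisfies
$$\mathbb E\|\bar Y_j-\mathbb EY_j\|_4^4\le3m^{-2}\,\mathbb E\|Y_j-\mathbb EY_j\|_4^4.$$
With $m=2^{J-j}$, some realization has error at most $C2^{-(J+j)/2}$. Summing over $j$ gives an $L_4$ net of $\operatorname{conv}\mathcal G$ with radius $C2^{-J/2}$ and log-cardinality at most
$$\sum_{j\le J}2^{J-j}CD_0kj\le CD_0k2^J.$$

If $D\ge D_0$, choose $J$ with $2^J\le D/D_0<2^{J+1}$. Otherwise choose $J=0$, for which the net is $\{0\}$. Applying $\psi$ covers $\mathcal F$ by $e^{CP}$ balls in $L_4(\nu)$ of radius $\eta_1=C\eta$.

*Step 2: refinement.* Consider one ball, with centre $f_0$. For $f\in\mathcal F$ in this ball, put $h=f-f_0$ and $B=2\eta_1^2/\varepsilon$. Then
$$\|h-[h]_B\|_2^2\le\|h\|_4^4/B^2\le\varepsilon^2/4.$$
The functions $[h]_B$ form a class of pseudo-dimension at most $P$. By (F2), they have an $\varepsilon/2$-net in $L_2(\nu)$ of log-cardinality at most $CP\log(e+4\eta_1^2/\varepsilon^2)$. Taking the union over the balls proves the lemma. ∎

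For a list of pairs $(x_i)_{i\in I}$, with repetitions allowed, put
$$T_I=\{(\lambda(f-f^*)(x_i))_{i\in I}:f\in\mathcal F\}.$$

**Lemma 4.** Suppose that all pairs in the list lie inside a set of $k$ vertices, and let $\kappa>0$. Then $\omega(T_I)\le Ck\Phi_D(\kappa)$ in each of the following cases:

(a) the list contains at most $k\kappa$ distinct pairs;

(b) $\lambda^2\Gamma^2|I|\le k\kappa^2$.

*Proof.* Put $P=Dk$ and $A=\kappa/D$. Then $k\Phi_D(\kappa)\asymp k\kappa$ if $A\le1$, and $k\Phi_D(\kappa)\asymp P\log(eA)$ if $A>1$.

(a) Let $m$ be the number of distinct pairs. Suppose that pair $x$ occurs $n_x$ times, and let $\xi_x$ be the sum of its signs. Maximizing separately at each pair gives
$$\omega(T_I)\le\sum_x\frac{\mathbb E\xi_x^2}{4n_x}=\frac m4.$$
This suffices if $m\le P$. So assume $P<m\le AP$.

Identify $T_I$ isometrically with a subset of $\mathbb R^m$, using the coordinates $\lambda\sqrt{n_x}(f-f^*)(x)$. For $t\in T_I\cap B_\rho$, let $t'$ be its coordinatewise clipping at $\rho/\sqrt P$. By (F2), the vectors $t'$ have a Euclidean $\varepsilon/2$-net of log-cardinality at most $CP\log(e+2\rho\sqrt{m/P}/\varepsilon)$.

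The remainder $t-t'$ has norm at most $\rho$ and at most $P$ nonzero coordinates. Such vectors have an $\varepsilon/2$-net of size at most $(em/P)^P(1+4\rho/\varepsilon)^P$. Adding the two nets verifies the hypothesis of Lemma 2.

(b) If $A\le1$, drop the quadratic term. Remove $\psi$ by contraction, pass from $\operatorname{conv}\mathcal G$ to $\mathcal G$, and apply (F2) and (F3). This gives
$$\omega(T_I)\le\lambda\frac{\Gamma}{\sqrt{D_0}}\cdot C\sqrt{D_0k|I|}\le Ck\kappa.$$

If $A>1$, apply Lemma 3 to the empirical measure of the list. Since $\lambda\sqrt{|I|}\,\eta\le A\sqrt P$, we obtain $\log\mathcal N(T_I,\varepsilon)\le CP\log(e+A\sqrt P/\varepsilon)$. Lemma 2 applies again. ∎

*Proof of Theorem 3. Step 1: grouping the vertices.* Condition on the sample. For a set $H$ of pairs containing $u$, let $M_u(H)$ count the indices $i$ with $u\in x_i$ and $x_i\notin H$. Choose $H_u$ attaining
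$$\hat\kappa_u=\min_H\big\{|H|+\lambda\Gamma\sqrt{M_u(H)}\big\}.$$
Vertices with $\hat\kappa_u=0$ do not occur in the sample and are discarded. Give each other vertex the level $j(u)\in\mathbb Z$ defined by
$$2^{j(u)-1}<\Phi_D(\hat\kappa_u)\le2^{j(u)}.$$
Let $U_j=\{u:j(u)\ge j\}$ and $K_j=\Phi_D^{-1}(2^j)$.

Assign each sampled pair to an endpoint of least level, called its owner. All pairs with an owner of level $j$ lie inside $U_j$. Split their indices into two lists, according to whether the pair belongs to its owner's set $H_u$. The first list has at most $|U_j|K_j$ distinct pairs. The second has length at most $|U_j|K_j^2/(\lambda\Gamma)^2$.

The offset complexity is subadditive over a partition of the indices. Lemma 4 therefore gives
$$\omega(T_{\{1,\dots,S\}})\le C\sum_j|U_j|2^j=C\sum_u\sum_{j\le j(u)}2^j\le C\sum_u\Phi_D(\hat\kappa_u).$$

*Step 2: averaging over the sample.* Let $H$ consist of the $m$ most likely pairs at $u$, and put $M=M_u(H)$. Then $\mathbb EM=S\tau_u(m)$ and $\hat\kappa_u\le m+\lambda\Gamma\sqrt M$. Adding all sampled pairs at $u$ to $H$ also shows that $\hat\kappa_u\le m+M$. Jensen's inequality gives $\mathbb E\hat\kappa_u\le\kappa_u(\lambda)$, and then
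$$\mathbb E\,\omega(T_{\{1,\dots,S\}})\le CN(\lambda).$$

*Step 3: localization.* Write $\mathfrak R=\mathfrak R(\mathcal H_\rho)$. Since $|h|\le2$ on $\mathcal H_\rho$, fact (F4) gives
$$\mathbb E\sup_{h\in\mathcal H_\rho}\frac1S\sum_ih(x_i)^2\le\rho^2+8\mathfrak R.$$
Adding and subtracting $\frac\lambda S\sum_ih(x_i)^2$ in the definition of $\mathfrak R$ yields
$$\mathfrak R\le\frac{CN(\lambda)}{\lambda S}+\lambda(\rho^2+8\mathfrak R).$$
Apply this with $\lambda/16$ in place of $\lambda$, rearrange, and use $N(\lambda/16)\le N(\lambda)$. ∎

## C. Proof of Lemma 1

(a) There are fewer than $n|U|$ pairs inside a nonempty $U$, so $D=n$ is valid. For the steepness, take $\mathcal G=\mathcal F/b$ and $\psi(t)=bt$.

(b) We follow the sign-pattern argument of Alon et al. (2024). A condition $f_w(\{u,v\})>c$ is either constant or equivalent to $\Delta(w_u,w_v)>t$ for some $t\ge0$. In Euclidean space and on the sphere, this is a quadratic inequality in the coordinates. It is also quadratic in the half-space model of $\mathbb H^d$, where
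$$2\sinh\frac{\Delta(w,w')}2=\frac{|w-w'|}{\sqrt{w_dw'_d}}.\tag{8}$$
At most $k=(d+1)|U|$ variables occur. By (F1), shattering $m\ge k$ pairs requires $2^m\le(Cm/k)^k$. Hence $m\le Ck$.

For (c) and (d), let $\mathcal G$ consist of the functions
$$\{u,v\}\mapsto\mathbf 1[(s_u-s_v)^2>a_ua_v],\qquad s,a\in\mathbb R^{\mathcal V}.$$
By the same argument, this finite class has vertex dimension bounded by a universal constant.

Let $\xi$ be a standard Gaussian vector divided by an independent standard Gaussian scalar. Then $\langle\xi,z\rangle$ is Cauchy with scale $|z|$, so for $a>0$,
$$\Pr(|\langle\xi,z\rangle|>a)=\tfrac2\pi\arctan(|z|/a).$$

(c) Given $w$, choose Euclidean vectors $z_u$ with $|z_u-z_v|^2=\Delta(w_u,w_v)$. Take $s_u=\langle\xi,z_u\rangle$ and $a_u=\sqrt{t_+}$. The mean of this random member of $\mathcal G$ is $Q(\Delta(w_u,w_v))$, where $Q(t)=\frac2\pi\arctan\sqrt{t/t_+}$. We have $Q'\ge1/(2\pi t_+)$ on $(0,t_+]$.

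(d) Let $\zeta$ be uniform on $[t_-,t_++1]$ and independent of $\xi$. In the half-space model, take $s_u=\langle\xi,w_u\rangle$ and $a_u=e^{\zeta/2}(w_u)_d$. By (8), the mean is $Q(\Delta(w_u,w_v))$, where
$$Q(t)=\mathbb E_\zeta\,\tfrac2\pi\arctan\big(2e^{-\zeta/2}\sinh(t/2)\big).$$
Since $2\cosh(t/2)\ge e^{t/2}\ge2\sinh(t/2)$, the derivative of the integrand is at least $1/(2\pi\cosh((t-\zeta)/2))$. Restricting to $\zeta\in[t,t+1]$ gives $Q'\ge c/(1+t_+-t_-)$ on $[t_-,t_+]$.

In both cases $Q$ is strictly increasing and does not depend on $w$. The function $\psi=F\circ Q^{-1}$ is Lipschitz with constant at most $G/\inf_{(t_-,t_+)}Q'$, and it extends to $\mathbb R$ with the same constant. This proves (c) and (d). ∎

## D. Proof of Theorem 2

### D.1 The losses and the upper bounds

Since $|\Omega'|\le1/2$, the label model is well defined and $L=3/2$ is valid. At a pair with $f^*(x)=t^*$, the conditional excess risk of predicting $t$ is
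$$\Omega(t)-\Omega(t^*)-\Omega'(t^*)(t-t^*)=\int_{t^*}^t(t-z)\,\Omega''(z)\,dz.$$
On the middle third of the interval, both $|t-z|$ and $1-|z|$ are at least $|t-t^*|/3$. Hence, for every $f:\mathcal X\to[-1,1]$,
$$\mathcal E(f)\ge\tfrac12\,3^{-p}\,\|f-f^*\|_{L_p(\mu)}^p.\tag{9}$$
As $p\ge2$, this gives (C3) with $V=18$.

Lemma 1 allows $D\le Cd$ and $\Gamma\le C\gamma$, so $N(\lambda)\le CN^\star$ for $\lambda\le1$. Integrating the tail bound in Remark 2(a) gives $\mathbb E\,\mathcal E(\hat f)\le C(N^\star+1)/S$ for every $(1/S)$-CERM. Moreover $\kappa_u^\star\ge1\wedge S\mu_u\ge\mu_u$, so $N^\star\ge2\log2$. This proves the upper bound in (i).

The upper bound in (ii) follows by concavity from $\kappa_u^\star\le n\wedge S\mu_u\wedge\gamma\sqrt{S\mu_u}$.

### D.2 A geometric construction

Call a power of two $s$ *admissible* if $s=1$ or $2s+1\le d$. There are at most $\log_2d$ admissible values. For $k\ge1$, the largest admissible $s\le k$ satisfies $s\ge(k\wedge d)/4$.

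Fix an admissible $s$ and put $\alpha=1\wedge(\gamma/\sqrt s)$. Split $\mathbb R^{2s}$ into orthogonal planes $\Pi_1,\dots,\Pi_s$. Let $Y$ be the union of their unit circles, and let
$$\mathcal Z=\{z=(z_1,\dots,z_s):z_j\in\Pi_j,\ |z_j|\le2\}.$$

**Lemma 5.** There are maps $\mathsf a:Y\to\mathcal W$ and $\mathsf m:\mathcal Z\to\mathcal W$ with the following properties.

1. Any two points of the form $\mathsf m(z)$ are within distance $\theta-1$.
2. The function $J(z,y)=(\theta+1-\Delta(\mathsf m(z),\mathsf a(y)))_+$ satisfies
$$c\,\alpha(\langle z,y\rangle-1)_+\le J(z,y)\le\alpha(\langle z,y\rangle-1)_+\le1.$$
3. For $y\in\Pi_j$, the value $J(z,y)$ depends only on $z_j$ and $y$.

*Proof.* We first work with an arbitrary $T\ge3$ in place of $\theta+1$. Describe points by $x\in\mathbb R^d$. In the hyperbolic case, $x$ stands for the point $(\sqrt{1+|x|^2},x)$ of the hyperboloid model.

Let $\mathsf a(y)$ lie at distance $R\ge2$ from the origin in direction $y$. By the law of cosines, its distance $\Delta$ from $x$ satisfies
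$$\chi(\Delta)=\chi(R)+\varphi(|x|)-\langle x,y\rangle,$$
where
$$\chi(t)=\varphi(t)=\frac{t^2}{2R}\ \text{ in }\mathbb R^d,\qquad \chi(t)=\frac{\cosh t}{\sinh R},\quad\varphi(t)=(\sqrt{1+t^2}-1)\coth R\ \text{ in }\mathbb H^d.$$
In both cases $0\le\varphi(t)\le t^2$. Also $\frac12\le\chi'\le2$ on $[R-\frac12,R+\frac12]$, and $\chi'\le1$ on $[0,R]$. If $|x|\le\frac12$, then $x$ is within distance $\frac12$ of the origin, so $|\Delta-R|\le\frac12$.

We now choose $R\in[T-\frac12,T+\frac12]$ and $x=\mathsf m(z)$ with $|x|\le\frac12$ such that
$$\chi(T)-\chi(\Delta)=h\,(\langle z,y\rangle-1),\qquad\frac1{32\sqrt s}\le h\le\frac1{4\sqrt s}.\tag{10}$$

*Case $d\ge3$.* Here $2s+1\le d$. Put $h=1/(4\sqrt s)$ and
$$\mathsf m(z)=\big(hz,\sqrt{1/4-h^2|z|^2},0,\dots,0\big).$$
The distance corresponding to $|x|=\frac12$ and $\langle x,y\rangle=h$ is continuous in $R$ and lies within $\frac12$ of $R$. So it equals $T$ for some $R\in[T-\frac12,T+\frac12]$. This choice gives (10), and $\Delta$ depends only on $\langle z,y\rangle$.

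*Case $d=2$.* Here $s=1$, so property 3 is automatic. Put $R=T+\frac1{16}$. Then $h_0=\chi(R)-\chi(T)$ lies in $[\frac1{32},\frac1{16}]$. The function $h\mapsto h-\varphi(h|z|)$ is at most $\frac1{32}$ at $h=\frac1{32}$ and at least $\frac1{16}$ at $h=\frac18$. Choose $h=h(z)$ between these values at which it equals $h_0$, and put $\mathsf m(z)=hz$. Again (10) holds.

By (10) and the bounds on $\chi'$,
$$\frac{(\langle z,y\rangle-1)_+}{64\sqrt s}\le(T-\Delta)_+\le\frac{(\langle z,y\rangle-1)_+}{\sqrt s}.$$

In $\mathbb H^d$ we have $\alpha=1/\sqrt s$, and we take $T=\theta+1$. In $\mathbb R^d$, put $\gamma'=1\vee(\alpha\sqrt s/3)$, take $T=(\theta+1)/\gamma'\ge3$, and dilate the configuration by $\gamma'$. Since $\gamma'/\sqrt s\in[\alpha/3,\alpha]$ and $\gamma'\le\theta-1$, properties 1 and 2 follow. In both spaces, all points lie within $\theta+1+(\theta-1)/2\le2\theta$ of the origin. ∎

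### D.3 Reduction to testing

Divide the vertices into *anchors* $v$, placed at fixed points $\mathsf a(y_v)$, and *movers* $u$, placed at variable points $\mathsf m(z^u)$. The hypothesis is fixed on pairs of anchors, equals $-1$ on pairs of movers, and equals $1-J(z^u,y_v)$ on mixed pairs.

The *block* $(u,j)$ consists of the pairs joining mover $u$ to the anchors with $y_v\in\Pi_j$. The values on this block depend only on $z^u_j$, and $z_j^u$ affects no other pair.

**Lemma 6.** Suppose that each block $B=(u,j)$ has options $0,1,\dots,G_B$ for $z_j^u$, where option $0$ is $z_j^u=0$. Write $1-J_l$ for the values on $B$ under option $l$. Suppose that the $J_l$ have disjoint supports and that, for $l\ge1$,
$$S\sum_{x\in B}\mu(x)J_l(x)^{2p-2}\le\tfrac14\log(1+G_B),\qquad\sum_{x\in B}\mu(x)J_l(x)^p\ge\varepsilon_B.$$
Then $\mathfrak M_\beta(\mu)\ge c_\beta\sum_{B:G_B\ge1}\varepsilon_B$.

*Proof.* Choose the options independently and uniformly. Fix a block with $G=G_B\ge1$ and condition on the options of all other blocks.

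Two $\pm1$ variables with means $m,m'\in[-\frac12,\frac12]$ have Kullback–Leibler divergence at most $\frac43(m-m')^2$. Also $0\le\Omega'(1)-\Omega'(1-J)\le J^{p-1}/2$. So the divergence of the sample law under option $l$ from that under option $0$ is at most $\frac1{12}\log(1+G)$.

For $G\ge2$, Fano's inequality shows that every guess of the option is wrong with probability at least $1-\frac1{12}-\frac{\log2}{\log3}>\frac14$. For $G=1$, Pinsker's inequality also gives error probability at least $\frac14$.

Given an estimator $\hat f$, guess the option nearest to it in $L_p(\mu|_B)$. Distinct options are at distance at least $\varepsilon_B^{1/p}$. A wrong guess therefore forces $\sum_{x\in B}\mu(x)|\hat f(x)-f^*(x)|^p\ge2^{-p}\varepsilon_B$. Sum over the blocks and apply (9). ∎

### D.4 The lower bounds in (i) and (ii)

Here $p=2$. Let $s_u$ be the largest admissible value not exceeding $1\vee\kappa_u^\star$. We prove that, for each admissible $s$,
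$$\mathfrak M_1(\mu)\ge\frac cS\sum_{u:s_u=s}\Phi_d(\kappa_u^\star).\tag{11}$$

Averaging (11) over $s$ proves (i). For uniform $\mu$, all $s_u$ coincide, so there is no loss from averaging. In that case $\tau_u(m)\ge1/n$ for $m\le(n-1)/2$, and hence
$$\kappa_u^\star\ge(n/4)\wedge(S/n)\wedge\gamma\sqrt{S/n}.$$
Thus (11) also proves (ii).

*Random anchors.* Independently make each vertex an anchor with probability $\frac12$, and give it a uniform direction in $Y$. Movers with $s_u\ne s$ stay at $\mathsf m(0)$. Lemma 6 holds for every realization. It is therefore enough to choose options so that, given that a vertex $u$ with $s_u=s$ is a mover,
$$\mathbb E\sum_jS\varepsilon_{(u,j)}\ge c\,\Phi_d(k),\qquad k:=\kappa_u^\star.\tag{12}$$

*Candidate options.* Put $a_v=\alpha^2S\mu_{uv}$. For an integer $K\ge4$, take $K$ equally spaced unit directions $e$ in each plane $\Pi_j$. The candidate options are $z_j^u=\rho e$ with $1\le\rho\le1/\cos(\pi/K)$. Distinct directions give disjoint supports.

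Define the *energy* of a candidate by
$$\mathcal Q_e(\rho)=\sum_{v\text{ anchor}}a_v(\rho\langle e,y_v\rangle-1)_+^2.$$
By Lemma 5, $c\,\mathcal Q_e(\rho)\le S\sum_{x\in B}\mu(x)J(x)^2\le\mathcal Q_e(\rho)$. The energy is continuous in $\rho$ and vanishes at $\rho=1$. It can thus be tuned to any value up to its maximum $\mathcal Q_e^{\max}$.

Let $I_v$ indicate that $v$ is an anchor with $y_v\in\Pi_j$ within angle $\pi/(2K)$ of $e$. These indicators are independent, with mean $1/(4sK)$. Since $\cos(\pi/(2K))-\cos(\pi/K)\ge K^{-2}$,
$$\mathcal Q_e^{\max}\ge K^{-4}\sum_va_vI_v.\tag{13}$$

*Case $k<1$.* Then $s=\alpha=1$. Taking $m=\#\{v:a_v>1\}$ in the definition of $k$ shows that $\sum_v(a_v\wedge1)\ge k$. Take $K=4$, fix one direction, and put $Z=\sum_v(a_v\wedge1)I_v$. Then $\mathbb EZ\ge k/16$.

By (13), we can use a single nonzero option with energy $(Z\wedge1)/256$. It satisfies the first condition of Lemma 6. Finally,
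$$\mathbb E(Z\wedge1)\ge1-\mathbb E\prod_v\big(1-(a_v\wedge1)I_v\big)\ge1-e^{-k/16}\ge ck.$$
This proves (12).

*Case $k\ge1$.* Put $A=k/s\ge1$. We claim that
$$\sum_v\big((a_v/A)\wedge1\big)\ge k/16.\tag{14}$$
Let $m=\#\{v:a_v>A\}$. If $m\ge k/2$, the claim is clear. Otherwise $t=S\tau_u(m)$ satisfies $t\ge k/2$ and $\gamma^2t\ge k^2/4$, by the definition of $k$. Since $s\ge(k\wedge d)/4$ and $d\ge\gamma^2$, we also have $st\ge k^2/16$. The terms with $a_v\le A$ therefore sum to $(s\wedge\gamma^2)t/k\ge k/16$. This proves (14).

Take $K=4\lceil A^{1/5}\rceil\le8A^{1/5}$. For each direction put $Z=\sum_v((a_v/A)\wedge1)I_v$. Then
$$\mathbb EZ\ge\frac A{64K}\ge\frac1{512},\qquad\operatorname{Var}Z\le\mathbb EZ.$$
By the Paley–Zygmund inequality, $Z\ge1/1024$ with probability at least $c$. On that event, (13) gives
$$\mathcal Q_e^{\max}\ge\frac A{1024K^4}\ge c_1\log(1+K)$$
for a universal $c_1\in(0,\frac14]$. Call a direction *good* if $\mathcal Q_e^{\max}\ge c_1\log(1+K)$.

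Let $G$ be the number of good directions in a given plane. Use all of them as options, each tuned to energy $c_1\log(1+G)$. The hypotheses of Lemma 6 then hold with $S\varepsilon_B=c\log(1+G)$.

We have $0\le G\le K$ and $\mathbb EG\ge cK$. By concavity of the logarithm,
$$\mathbb E\log(1+G)\ge\frac{\mathbb EG}K\log(1+K)\ge c\log(1+A).$$
Summing over the $s$ planes gives at least $c\,\Phi_s(k)$. This is at least $c\,\Phi_d(k)$, because $s\ge(k\wedge d)/4$. So (12) holds, and (11) follows.

### D.5 The lower bound in (iii)

Let $s$ be the largest admissible value not exceeding $(n/2)\wedge(S/n)^{1/p}$. Then $s\ge\frac18(d\wedge n\wedge(S/n)^{\beta/2})$.

Fix a unit vector $e_j$ in each plane and place $\lfloor n/(2s)\rfloor$ anchors at $\mathsf a(e_j)$. The remaining vertices are movers. There are at least $ns/2$ blocks, and each has probability between $1/(2ns)$ and $2/(ns)$. Put
$$\eta=\tfrac14(ns/S)^{1/(2p-2)}\le s^{-1/2}\le\alpha.$$

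Give each block the two options $0$ and $(1+\eta/\alpha)e_j$. By Lemma 5, the second has $c\eta\le J\le\eta$ throughout the block. Hence
$$S\sum_{x\in B}\mu(x)J(x)^{2p-2}\le2\cdot4^{-(2p-2)}\le\tfrac18\le\tfrac14\log2.$$
Lemma 6, with $\varepsilon_B=(c\eta)^p/(2ns)$, gives $\mathfrak M_\beta(\mathrm{unif})\ge c_\beta\eta^p$. Since $p/(2p-2)=1/(2-\beta)$, this is the claimed bound. ∎
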